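# On Unique Solvability of the Bellman Equation for Classes of Unbounded Continuous Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted Markov decision processes with a locally compact state space, continuous compact-valued action sets and a weakly continuous law of motion. Shocks may be unbounded. The returns range over a solid Fréchet space of continuous functions in which the compactly supported ones are dense. Solutions are sought in a solid Borel linear space of continuous functions that contains the constants and whose members have continuous conditional expectations. We prove that the Bellman equation has exactly one solution for every return if and only if a Liapunov inequality can be solved for every return and the homogeneous equation has only the zero solution. The solution is then the value function. Otherwise, either a generic return admits no solution, or a generic return admits a continuum of solutions. In this setting, the invariance condition of Matkowski and Nowak (2011) is necessary for unique solvability with all continuous returns, and their growth condition can be replaced by an exact one. For a savings model with critical exponent less than one, we obtain an integral test for solvability.

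**Key words:** Stochastic dynamic programming, Bellman equation, local contraction, Liapunov function, Baire category, optimal savings

**JEL Classification Numbers:** C61, C62, D90

## 1. Introduction

For bounded returns, the discounted Bellman equation has one bounded solution, the value function; see Blackwell (1965) and Schäl (1975). The utility functions used in economics are seldom bounded. An existence and uniqueness theorem must then specify a class of returns and a class of functions in which the solution is sought. Weighted norms give one such choice; see Wessels (1977), Boyd (1990) and Hernández-Lerma and Lasserre (1999). Local contractions give another; see Rincón-Zapatero and Rodríguez-Palmero (2003) and Martins-da-Rocha and Vailakis (2010).

Our starting point is the work of Matkowski and Nowak (2011), whose results we quote by their numbers in the version of October 2008. They exhaust the state space by compact sets $K_j$. Their Proposition 3 gives existence and uniqueness for every continuous return, provided that no $K_j$ can be left (condition **D1**). Their Proposition 4 allows moves from $K_j$ to $K_{j+1}$, but restricts the growth of returns (condition **D2**). Both conditions force the transition probabilities to have compact supports.

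Many further sufficient conditions are now known. Jaśkiewicz and Nowak (2011) and Ma et al. (2022) treat returns unbounded from below. Rincón-Zapatero (2019, 2024) extends local contractions to unbounded shocks under a summability assumption. Toda (2024) and Peng, Stachurski and Yeh (2026) combine weighted norms with spectral radius conditions. Peng, Stachurski and Yang (2026) replace contractivity by global stability.

The converse results known to us start from a positive solution or from the value function. Borovička and Stachurski (2021) consider positive solutions of linear pricing equations. Peng, Stachurski and Yeh (2026) show that, in finite models with variable discounting and positive rewards, their condition is equivalent to finiteness of the value.

The purpose of this paper is to determine exactly when an existence and uniqueness theorem holds, under the continuity assumptions of Matkowski and Nowak. We assume no sign condition, no transversality condition and no relation between a solution and the value function. The admissible classes of returns and of solutions, called *return spaces* and *growth classes*, are defined in Section 4.

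Our main result, Proposition 2, gives a necessary and sufficient condition for every such pair. It also shows that, when the condition fails, unique solvability fails for a generic return. It has three consequences.

- There is a largest return space for which some growth class yields existence and uniqueness (Corollary 1).
- All continuous returns can be handled if and only if **D1** holds for some choice of the sets $K_j$ (Corollary 2).
- Suppose a growth class is a Banach space under a monotone norm. Then unique solvability for all returns dominated by its members is equivalent to contractivity in an equivalent norm (Corollary 3). This covers the spaces of Matkowski and Nowak and weighted supremum norms.

The sufficiency arguments are close to the theory of convergent dynamic programming of Schäl (1975) and van Hee et al. (1977). What we believe to be new is the necessity, the generic alternative, and the fact that unique solvability on such a class identifies the solution with the value function. The idea of deducing stability from solvability for all right-hand sides goes back to the work of Perron (1930) on linear differential equations. Our converse results concern real-valued continuous returns and a constant discount factor. For merely measurable models we prove only sufficiency (Remark 2).

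Section 2 contains two counterexamples, and Section 3 a selection result that replaces the open mapping theorem in our nonlinear problem. The main results are in Sections 4 and 5. Section 6 deals with one-sector growth models.

## 2. Unique solvability and the value function: two counterexamples

For a metric space $Z$, let $C(Z)$ be the space of continuous real functions on $Z$. We write $C_b(Z)$, $C_0(Z)$ and $C_c(Z)$ for those that are bounded, vanish at infinity, or have compact support. The equation under study is

$$v(x)=\max_{a\in A(x)}\Big[u(x,a)+\beta\int_X v(y)\,q(dy|x,a)\Big],\qquad x\in X, \tag{1}$$

where $0<\beta<1$. For a single return $u$, even uniqueness in the whole of $C(X)$ does not identify the solution.

**Example 1:** Let $X=[0,\infty)\times[0,1]$. There is one action, and $(s,y)$ moves to $((1-y)s+1,y)$. The orbits with $y>0$ are bounded. On this dense set, a continuous solution of (1) must equal the discounted sum of returns. Hence there is at most one continuous solution for each $u$.

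For $u(s,y)=\beta^{-s}-\beta^{-(1-y)s}$, the function $v(s,y)=\beta^{-s}$ is a solution. However, the value function vanishes on the line $y=0$. For $u(s,y)=\beta^{-s}$ there is no continuous solution, because the discounted sum at $(0,y)$ tends to infinity as $y\downarrow0$.

Solvability for all returns does not suffice either. The equation $v(n)=u(n)+\beta v(n+1)$ on $\mathbb N$ has a line of solutions for every $u$, whether or not the discounted sum converges.

The next example shows that even existence and uniqueness for *all* returns under a given envelope may select the wrong function.

**Example 2:** The state space is discrete and consists of points $0$, $s_k$, $y_k$ and $z_{k,m}$, where $1\le k\le m$. The state $0$ is absorbing, $s_k$ moves to $s_{k+1}$, and $y_k$ moves to $0$. At $z_{k,m}$ one chooses $j\in\{k,\dots,m\}$. The next state is then $s_k$ with probability $1/2$, $y_j$ with probability $\beta^{j-k}/2$, and $0$ otherwise.

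Put $h(y_j)=\beta^{-j}$ and $h=1$ elsewhere, and let $u/h$ be bounded. The solutions of (1) form a family with one real parameter $c$, and

$$v(s_k)=c\beta^{-k}+O(1),\qquad v(z_{k,m})=\tfrac12\beta^{1-k}\Big(c+\max_{k\le j\le m}\beta^ju(y_j)\Big)+O(1).$$

The value function corresponds to $c=0$. Exactly one solution satisfies the growth restriction

$$\lim_{k\to\infty}\limsup_{m\to\infty}\beta^k|v(z_{k,m})|=0,$$

namely the one with $c=-\limsup_j\beta^ju(y_j)$. For $u=h$ it is not the value function.

We shall see that this cannot happen when compactly supported returns are dense in the space of returns (Section 4), or when returns and solutions obey the same growth restriction (Section 5).

## 3. Selections compatible with a group action

A property holds for *generic* points if it holds outside a meager set. For a subset $G$ of a product, put $G_u=\{v:(u,v)\in G\}$. We use the following facts about Polish spaces, all of which can be found in Kechris (1995).

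**F1:** Analytic sets have the Baire property. An uncountable Borel set has the cardinality of the continuum. A map between Borel sets is Borel if its graph is Borel. A Borel map on a Polish space has a continuous restriction to some dense $G_\delta$ set.

**F2:** If $G$ is Borel, then $\{u:G_u\neq\emptyset\}$ and $\{u:G_u\text{ is uncountable}\}$ are analytic (Mazurkiewicz–Sierpiński). If $G_u$ is nonempty and countable for all $u$ in a Borel set $\Omega$, then there are Borel maps $S_i$ on $\Omega$ with $G_u=\{S_iu:i\in\mathbb N\}$ (Lusin–Novikov).

**F3:** Generic sections of a comeager subset of a product are comeager (Kuratowski–Ulam).

**F4:** In a separable Fréchet space, a set with the Baire property that is invariant under translations by a dense subspace is meager or comeager.

The next proof uses a category technique familiar from the theory of Polish group actions; compare Hjorth (2000).

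**Proposition 1:** *Let $\mathcal U$ and $Z$ be Polish spaces, and let $G\subset\mathcal U\times Z$ be Borel. Let a Polish group $\Gamma$ act continuously on $\mathcal U$ and in a Borel way on $G$, so that the first coordinate of $\gamma(u,v)$ is $\gamma u$. Assume that $G_u$ is nonempty and countable for generic $u$.*

*Then there exist a dense $G_\delta$ set $\Omega\subset\mathcal U$, a continuous map $S:\Omega\to Z$ with graph in $G$, a nonempty open set $O\subset\mathcal U$ and a neighborhood $\Lambda$ of the identity $\iota\in\Gamma$ with the following property. For every $\delta\in\Lambda$, generic $u\in O$ satisfy*

$$u\in\Omega,\qquad \delta u\in\Omega,\qquad \delta(u,Su)=(\delta u,S\delta u). \tag{2}$$

**Proof:** By **F1** and **F2**, there are a dense $G_\delta$ set $\Omega$ and Borel maps $S_i$ enumerating the sections over $\Omega$, such that $S:=S_1$ is continuous. Define the Borel sets

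$$F_i=\{(\gamma,z):\ z\in\Omega,\ \gamma z\in\Omega,\ \gamma(z,S_iz)=(\gamma z,S\gamma z)\}.$$

If $z,\gamma z\in\Omega$, then $\gamma^{-1}(\gamma z,S\gamma z)$ is a point of $G$ over $z$, so $(\gamma,z)$ lies in some $F_i$. Since $(\gamma,z)\mapsto(\gamma,\gamma z)$ is a homeomorphism, $\bigcup_iF_i$ is comeager in $\Gamma\times\mathcal U$. Thus some $F_i$ is comeager in a nonempty open set $\Xi$.

The maps $\Theta_\delta(\gamma,u)=(\delta\gamma,\gamma^{-1}u)$ are homeomorphisms of $\Gamma\times\mathcal U$, jointly continuous in $(\delta,\gamma,u)$. Hence there are nonempty open sets $\Lambda\ni\iota$, $\Lambda'$ and $O$ such that $\Theta_\delta(\Lambda'\times O)\subset\Xi$ for all $\delta\in\Lambda$.

Fix $\delta\in\Lambda$. For generic $(\gamma,u)\in\Lambda'\times O$, both $\Theta_\iota(\gamma,u)$ and $\Theta_\delta(\gamma,u)$ belong to $F_i$. With $z=\gamma^{-1}u$, this gives $u,\delta u\in\Omega$ and

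$$\gamma(z,S_iz)=(u,Su),\qquad \delta\gamma(z,S_iz)=(\delta u,S\delta u).$$

These equalities imply (2). By **F3**, such a $\gamma$ exists for generic $u\in O$. $\square$

## 4. The decision model and the main results

Except in Remark 2, the following assumptions are in force from now on.

**A1:** The state space $X$ is a metric space, and $X=\bigcup_j\operatorname{Int}(K_j)$ for an increasing sequence of nonempty compact sets $K_j$.

**A2:** The action sets $A(x)$ are nonempty compact subsets of a separable metric space, and $x\mapsto A(x)$ is continuous. Its graph is denoted by $\Delta$.

**A3:** The law of motion $q$ is a transition probability from $\Delta$ to $X$. The function $Qv(x,a):=\int v(y)q(dy|x,a)$ is continuous for every $v\in C_c(X)$.

**A4:** The discount factor $\beta$ belongs to $(0,1)$.

These are the assumptions of Matkowski and Nowak (2011) under their condition **C1**. The sets $\Delta_j=\{(x,a)\in\Delta:x\in K_j\}$ are compact. We give $C(X)$ and $C(\Delta)$ the Polish topologies of locally uniform convergence, and write $\|v\|_j=\sup_{K_j}|v|$. Functions on $X$ are also regarded as functions on $\Delta$. Fix $\chi_k\in C_c(X)$ with $0\le\chi_k\le\chi_{k+1}\le1$ and $\chi_k=1$ on $K_k$.

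Let $\mathcal D$ be the set of $v\in C(X)$ for which $Q|v|$ is finite and continuous. By Dini's theorem, $v\in\mathcal D$ if and only if

$$\lim_{k\to\infty}\sup_{\Delta_j}Q\big((1-\chi_k)|v|\big)=0\quad\text{for every }j.$$

Call a space of continuous functions *solid* if, along with $v$, it contains every continuous $v'$ with $|v'|\le|v|$. Then $\mathcal D$ is a solid linear space containing the constants. The suprema above are lower semicontinuous in $v$ by Fatou's lemma, so $\mathcal D$ is Borel. On $\mathcal D$ we have $Qv=\lim_kQ(\chi_kv)$ in $C(\Delta)$, so $Q:\mathcal D\to C(\Delta)$ is a Borel map. Under **D1** or **D2**, $\mathcal D=C(X)$.

For $u\in C(\Delta)$ and $v\in\mathcal D$, define

$$T_uv(x)=\max_{a\in A(x)}[u(x,a)+\beta Qv(x,a)],\qquad Mv(x)=\beta\sup_{a\in A(x)}Qv(x,a).$$

Both functions are continuous by the maximum theorem of Berge (1963). A *solution for $u$* is a function $v\in\mathcal D$ with $T_uv=v$.

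The operator $M$ is monotone and sublinear. It also acts on lower semicontinuous functions $f:X\to[0,\infty]$, where it commutes with increasing limits. Let $E_x^\pi$ be the expectation under a measurable, history-dependent policy $\pi$ with initial state $x_1=x$. Then

$$|T_uv-T_uv'|\le M|v-v'|,\qquad \beta^nE_x^\pi f(x_{n+1})\le M^nf(x). \tag{3}$$

Put

$$V_u(x)=\sup_\pi E_x^\pi\sum_{t=1}^\infty\beta^{t-1}u(x_t,a_t),\qquad W_u=V_{|u|}.$$

The value function $V_u$ is well defined if $u\ge0$ or $W_u$ is finite. On returns with finite $W_u$ it is monotone and sublinear in $u$, and $|V_u-V_{u'}|\le W_{u-u'}$.

For $g\in C_b(\Delta)$, it is classical that $V_g$ belongs to $C_b(X)$ and is a solution for $g$; see Schäl (1975). Since $W_u=\sup_kV_{\chi_k|u|}$, the function $W_u$ is lower semicontinuous and

$$|u|+\beta QW_u\le W_u. \tag{4}$$

By iteration, every Borel function $w\ge0$ with $|u|+\beta Qw\le w$ satisfies $w\ge W_u$.

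We now define the two kinds of classes. A seminorm $p$ is *monotone* if $|u|\le|u'|$ implies $p(u)\le p(u')$.

A **growth class** is a solid linear space $\mathcal V\subset\mathcal D$ that contains the constants and is a Borel subset of $C(X)$. Examples are $\mathcal D$ itself and the weighted space $\{v\in C(X):\sup|v|/w<\infty\}$, where $1\le w\in\mathcal D$. Another example, whenever it lies in $\mathcal D$, is the space of Matkowski and Nowak,

$$C_m(X)=\Big\{v\in C(X):\ \|v\|:=\sum_j\frac{\|v\|_j}{m_jc^j}<\infty\Big\},\qquad c>1,\quad 0<m_j\uparrow\infty.$$

A **return space** is a solid linear space $\mathcal U\subset C(\Delta)$ with three properties:

- it is a Fréchet space under monotone seminorms $p_1\le p_2\le\cdots$;
- convergence in $\mathcal U$ implies locally uniform convergence;
- $C_c(\Delta)$ is a dense subspace of $\mathcal U$.

Examples are $C(\Delta)$, the space $\{u:\max_a|u(\cdot,a)|\in C_m(X)\}$, and, for continuous $h\ge1$, the space

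$$\mathcal U_h=\{u:u/h\in C_0(\Delta)\}\quad\text{with the norm }\sup|u|/h.$$

A return space is separable, because $p_i(g)\le\|g\|_\infty p_i(\chi_j)$ for $g$ supported in $\Delta_j$. Moreover, $\chi_ku\to u$ in $\mathcal U$. Indeed, for $g\in C_c(\Delta)$ and large $k$ we have $|(1-\chi_k)u|\le|u-g|$.

The pair $(\mathcal U,\mathcal V)$ is *well posed* if every $u\in\mathcal U$ has exactly one solution in $\mathcal V$.

**Lemma 1:** *Let $v$ be a solution for $u\in C(\Delta)$, and let $g\in C_b(\Delta)$.*

*(a) For each $t>0$, there is exactly one solution for $tu+g$ in $tv+C_b(X)$.*

*(b) The solution for $tu+(1-t)g$ in $tv+C_b(X)$ converges to $V_g$ in $C(X)$ as $t\downarrow0$.*

**Proof:** The function $e=u+\beta Qv-v$ is continuous, and $\max_ae(x,a)=0$ for all $x$. A function $tv+b$ with $b\in C_b(X)$ is a solution for $tu+g$ if and only if

$$b=\max_a[te+g+\beta Qb]. \tag{5}$$

The right-hand side defines a monotone $\beta$-contraction of $C_b(X)$. This proves (a).

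Denote the fixed point by $b_{t,g}$. We have $b_{t,0}=0$ and $\|b_{t,g}-b_{t,g'}\|_\infty\le\|g-g'\|_\infty/(1-\beta)$. As $e\le0$, the functions $b_{t,g}$ increase to a bounded Borel function $b$ when $t\downarrow0$. Interchanging suprema in (5) gives $b=\sup_a[g+\beta Qb]$. Hence $\|b-V_g\|_\infty\le\beta\|b-V_g\|_\infty$, so $b=V_g$. The convergence is locally uniform by Dini's theorem. Finally, $tv\to0$ in $C(X)$ and $\|b_{t,(1-t)g}-b_{t,g}\|_\infty\to0$. $\square$

Call $u\in C(\Delta)$ *tight* if $W_{(1-\chi_k)u}\to0$ locally uniformly. Part (b) of the next lemma is a version of the classical results on convergent dynamic programming.

**Lemma 2:** *Let $u$ be tight.*

*(a) Let $u'\in C(\Delta)$. For each solution $v$ for $u'$, there is exactly one solution $v'$ for $u'+u$ with $|v'-v|\le W_u$. The map $v\mapsto v'$ is a bijection between the two sets of solutions.*

*(b) The functions $V_u$ and $W_u$ belong to $\mathcal D$, and $V_u$ is a solution for $u$. Moreover, $M^nW_u\to0$ and $T_u^n0\to V_u$ locally uniformly, and an optimal stationary policy exists.*

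**Proof:** We begin with a comparison principle. Suppose that $v^1,v^2$ are solutions for $u^1,u^2$, and that $w\ge0$ satisfies $|u^1-u^2|+\beta Qw\le w$. If $|v^1-v^2|\le c+w$ for a constant $c$, then the equations give $|v^1-v^2|\le\beta c+w$. By iteration, $|v^1-v^2|\le w$.

Put $u_k=\chi_ku$, $r_k=W_{u-u_k}$ and $c_k=\|u_k\|_\infty/(1-\beta)$. Then $W_u\le c_k+r_k$, and $\beta Qr_k\le r_k$ by (4). Thus $r_k$ and $Qr_k$ tend to zero locally uniformly.

(a) Let $v_k\in v+C_b(X)$ be the solution for $u'+u_k$. The comparison principle gives $|v_k-v|\le W_u$, and $|v_l-v_k|\le r_k$ for $l\ge k$. So $v_k$ converges in $C(X)$ to some $v'$ with $|v'-v_k|\le r_k$. It follows that $Q|v_k|\to Q|v'|$ and $Qv_k\to Qv'$ locally uniformly. Therefore $v'\in\mathcal D$ is a solution for $u'+u$, and $|v'-v|\le W_u$.

Two such solutions differ by at most $2c_k+2r_k$. By the comparison principle they differ by at most $2r_k$, so they coincide. The same construction with $u'+u$ and $-u$ in place of $u'$ and $u$ gives the inverse map.

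(b) Take $u'=0$ and $v=0$. Then $v_k=V_{u_k}$, and so $v'=V_u$. The same argument applied to $|u|$ gives $W_u\in\mathcal D$. Next, $M^nW_u\le\beta^nc_k+r_k$, so $M^nW_u\to0$ locally uniformly. By (4), $|T_u^n0|\le W_u$, so the iterates stay in $\mathcal D$. By (3), $|T_u^n0-V_u|\le M^nW_u$.

Choose a Borel selector $\varphi$ of the maximizers in $T_uV_u$, using the theorem of Kuratowski and Ryll-Nardzewski (1965). Then

$$V_u(x)=E_x^\varphi\sum_{t=1}^n\beta^{t-1}u(x_t,a_t)+\beta^nE_x^\varphi V_u(x_{n+1}).$$

The last term tends to zero by (3), so $\varphi$ is optimal. $\square$

Our criterion consists of two conditions.

**L1:** For every $u\in\mathcal U$ there is $w\in\mathcal V$, $w\ge0$, such that $|u|+\beta Qw\le w$ on $\Delta$.

**L2:** The only $d\in\mathcal V$ with $Md=d$ is $d=0$.

**Proposition 2:** *Assume* **A1**–**A4**. *For a return space $\mathcal U$ and a growth class $\mathcal V$, the following statements are equivalent.*

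*(a) The pair $(\mathcal U,\mathcal V)$ is well posed.*

*(b) For a non-meager set of $u\in\mathcal U$, the set of solutions in $\mathcal V$ is nonempty and countable.*

*(c) Conditions* **L1** *and* **L2** *hold.*

*If they hold, then every $u\in\mathcal U$ is tight, its solution in $\mathcal V$ is $V_u$, and the conclusions of Lemma 2(b) apply. Moreover, for every $j$ there are $i$ and $c<\infty$ such that*

$$\|W_u\|_j\le c\,p_i(u),\qquad u\in\mathcal U. \tag{6}$$

*If they fail, then either generic $u\in\mathcal U$ have no solution in $\mathcal V$, or generic $u\in\mathcal U$ have a continuum of solutions in $\mathcal V$.*

**Proof:** Assume (c), and let $u\in\mathcal U$. Choose $k_n$ with $p_n((1-\chi_{k_n})u)\le4^{-n}$. Then $h=\sum_n2^n(1-\chi_{k_n})|u|$ belongs to $\mathcal U$, and $W_h$ is locally bounded by **L1**. Since $W_{(1-\chi_k)u}\le2^{-n}W_h$ for $k\ge k_n$, the return $u$ is tight.

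By Lemma 2, $W_u$ is continuous, so $W_u\in\mathcal V$ by **L1** and solidity. The bijection of Lemma 2(a), with $u'=0$, therefore matches the solutions for $u$ in $\mathcal V$ with the fixed points of $M$ in $\mathcal V$. By **L2**, $V_u$ is the only solution in $\mathcal V$. Thus (c) implies (a). By Baire's theorem, (a) implies (b).

Now consider the Borel set

$$G=\{(u,v)\in\mathcal U\times\mathcal V:\ T_uv=v\}\subset\mathcal U\times C(X).$$

Split $\mathcal U$ into three sets, according as $G_u$ is empty, nonempty and countable, or uncountable. They have the Baire property by **F1** and **F2**. By Lemma 1(a), they are invariant under translations by $C_c(\Delta)$. By **F4**, exactly one of them is comeager. This proves the last assertion of the proposition when (b) fails.

It remains to derive (c) and (6) when $G_u$ is nonempty and countable for generic $u$.

*Step 1: a group action.* The space $B=\mathcal U\cap C_0(\Delta)$ is a separable Fréchet space, since it embeds diagonally as a closed subspace of $\mathcal U\times C_0(\Delta)$. Let $\Gamma=(0,\infty)\times B$ be the Polish group of the maps $u\mapsto tu+g$.

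For $(u,v)\in G$, put $(t,g)(u,v)=(tu+g,v')$, where $v'\in tv+C_b(X)$ is given by Lemma 1(a). The uniqueness in that lemma shows that this is an action of $\Gamma$ on $G$. Its graph is Borel, because $C_b(X)$ is a Borel subset of $C(X)$. Let $\Omega$, $S$, $O$ and $\Lambda$ be as in Proposition 1. After shrinking $O$, we may assume that it is convex.

*Step 2: for $g\in O\cap C_c(\Delta)$, the point $(g,V_g)$ lies in the closure of the graph of $S$.* Choose $t\in(0,1)$ so close to one that the map $\delta u=tu+(1-t)g$ belongs to $\Lambda$. This map is a homeomorphism of $\mathcal U$, and it sends $O$ into $O$. Hence there is $u\in O$ such that (2) holds at all the points $u,\delta u,\delta^2u,\dots$ Then

$$(\delta^nu,S\delta^nu)=\delta^n(u,Su),\qquad \delta^nu=t^nu+(1-t^n)g.$$

By Lemma 1(b), these points converge to $(g,V_g)$.

Since $S$ is continuous on $\Omega$, we conclude that

$$u\in O\cap\Omega,\quad g_n\in C_c(\Delta),\quad g_n\to u\text{ in }\mathcal U\quad\Longrightarrow\quad V_{g_n}\to Su\text{ in }C(X). \tag{7}$$

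*Step 3: the estimate (6).* Fix $j$. By (7), $\|V_g\|_j$ is bounded as $g\in C_c(\Delta)$ ranges over some neighborhood of a point of $O\cap\Omega$. This neighborhood contains a ball $\{u:p_i(u-g_0)\le\varepsilon\}$ with $g_0\in C_c(\Delta)$. If $g\in C_c(\Delta)$, $g\ge0$ and $p_i(g)\le\varepsilon$, then

$$0\le V_g\le V_{g_0+g}+V_{-g_0}.$$

The right-hand side is bounded on $K_j$, uniformly in $g$. By homogeneity, $\|V_g\|_j\le c\,p_i(g)$ for all nonnegative $g\in C_c(\Delta)$. Taking $g=\chi_k|u|$ and letting $k\to\infty$, we obtain (6).

Since $\chi_ku\to u$ in $\mathcal U$, (6) shows that every $u\in\mathcal U$ is tight. Applying (7) with $g_n=\chi_nu$ gives $V_u=Su\in\mathcal V$ for $u\in O\cap\Omega$.

*Step 4: conditions* **L1** *and* **L2**. Let $u\in\mathcal U$. Choose $g\in O\cap C_c(\Delta)$ and $s>0$ with $u'=g+s|u|\in O$. The reflection $z\mapsto2u'-z$ is a homeomorphism fixing $u'$. So there are $u_1,u_2\in O\cap\Omega$ with $u_1+u_2=2u'$. By sublinearity,

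$$0\le2sW_u\le V_{u_1}+V_{u_2}+2V_{-g}.$$

The right-hand side belongs to $\mathcal V$, and $W_u$ is continuous. Thus $W_u\in\mathcal V$, and (4) gives **L1**.

Finally, take $u$ with $G_u$ countable. By Lemma 2(a), the cone $\{d\in\mathcal V:Md=d\}$ is countable. It therefore equals $\{0\}$, which is **L2**. $\square$

**Remark 1:** Both kinds of failure occur with $\mathcal U=C(\Delta)$ and $\mathcal V=C(X)$: the first in Example 1, the second for the shift on $\mathbb N$. Example 2 shows that the density of $C_c(\Delta)$ in $\mathcal U$ cannot be dropped.

Let $\mathcal U^*$ be the set of all tight returns, with the seminorms $p_j(u)=\|W_u\|_j$, and put

$$\mathcal V^*=\{v\in\mathcal D:\ M^n|v|\to0\text{ locally uniformly}\}.$$

**Corollary 1:** *$\mathcal U^*$ is a return space, $\mathcal V^*$ is a growth class, and $(\mathcal U^*,\mathcal V^*)$ is well posed. A return space forms a well posed pair with some growth class if and only if it is contained in $\mathcal U^*$.*

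**Proof:** The monotone seminorms $p_j$ dominate $\max_{\Delta_j}|u|$. By Fatou's lemma, they are lower semicontinuous on $C(\Delta)$. Hence the returns with all $p_j(u)$ finite form a Fréchet space, and $\mathcal U^*$ is the closure of $C_c(\Delta)$ in it.

The space $\mathcal V^*$ is solid and linear, and contains the constants. It is Borel, because $\|M^n|v|\|_j=\sup_k\|M^n(\chi_k|v|)\|_j$ is lower semicontinuous in $v$.

By Lemma 2(b) and (4), **L1** holds with $w=W_u$. If $d=Md$, then $|d|\le M^n|d|$, so **L2** holds. Both claims now follow from Proposition 2. $\square$

Condition **D1** of Matkowski and Nowak reads: $q(K_j|x,a)=1$ for all $j$ and all $(x,a)\in\Delta_j$.

**Corollary 2:** *The pair $(C(\Delta),\mathcal V)$ is well posed for some growth class $\mathcal V$ if and only if the sets in* **A1** *can be chosen so that* **D1** *holds. In that case, $(C(\Delta),C(X))$ is well posed.*

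**Proof:** Under **D1** we argue as Matkowski and Nowak do. The operator $T_u$ is a $\beta$-contraction of each $C(K_j)$. The fixed points are consistent and define the only solution in $C(X)$.

Conversely, suppose that the pair is well posed, and fix $j$. By (6), there are $i$ and $c$ such that $\|W_u\|_j\le c\max_{\Delta_i}|u|$ for all $u$. Put $g(x)=\min\{1,\operatorname{dist}(x,K_i)\}$ and $F_j=\{x:V_g(x)=0\}$. Then $F_j$ is closed, and $K_j\subset F_j\subset K_i$. Since $\beta QV_g\le V_g$, we have $q(F_j|x,a)=1$ for $x\in F_j$ and $a\in A(x)$. The sets $F_1\cup\dots\cup F_j$ satisfy **A1** and **D1**. $\square$

## 5. Extension to returns and solutions with the same growth

Contraction arguments usually measure returns and solutions on the same scale. Put $\bar u(x)=\max_a|u(x,a)|$ and, for a growth class $\mathcal V$,

$$\mathcal U(\mathcal V)=\{u\in C(\Delta):\bar u\in\mathcal V\}.$$

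For these classes we need no topology on the returns and no density assumption. The criterion reduces to one condition.

**L3:** For every $h\in\mathcal V$, $h\ge0$, there is $w\in\mathcal V$, $w\ge0$, with $h+Mw\le w$.

**Proposition 3:** *Assume* **A1**–**A4**, *and let $\mathcal V$ be a growth class. Every $u\in\mathcal U(\mathcal V)$ has exactly one solution in $\mathcal V$ if and only if* **L3** *holds. In that case the solution is $V_u$, and an optimal stationary policy exists. Moreover, for every $v\in\mathcal V$ and $r\in\mathbb N$ there is $w\in\mathcal V$ such that $|T_u^nv-V_u|\le n^{-r}w$ for all $n\ge1$.*

**Proof:** Assume unique solvability, and let $1\le h\in\mathcal V$. The return space $\mathcal U_h$ is contained in $\mathcal U(\mathcal V)$, so Proposition 2 applies to $(\mathcal U_h,\mathcal V)$. Using (6) for $\chi_kh$ and letting $k\to\infty$, we see that $W_h$ is finite. Since $h$ was arbitrary,

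$$\beta^nE_x^\pi|v(x_{n+1})|\to0\quad\text{for all }v\in\mathcal V,\ x\text{ and }\pi,$$

and all these expectations are finite.

Now let $0\le h\in\mathcal V$, and let $w\in\mathcal V$ be the solution for $u=h$. Then $w=h+Mw\ge\beta Qw$. Along any policy, $w(x)\ge\beta^nE_x^\pi w(x_{n+1})\to0$. Thus $w\ge0$, and **L3** holds.

For the converse we use a chain of Liapunov functions, as in van Hee et al. (1977). Given $0\le h_0\in\mathcal V$, choose nonnegative $h_1,h_2,\ldots\in\mathcal V$ with $h_r+Mh_{r+1}\le h_{r+1}$. In particular, $Mh_0\le h_1$. So $M$ and the operators $T_u$, $u\in\mathcal U(\mathcal V)$, map $\mathcal V$ into itself.

Fix $r\ge1$ and put $f_l=h_{r+1}+lh_r$. Since $Mh_r\le h_r$, we have $Mf_l\le f_{l-1}$. Therefore

$$(l+1)M^lh_r\le M^lf_l\le h_{r+1}.$$

Applying this estimate successively to $h_1,\dots,h_r$, with $l=\lfloor n/r\rfloor$, gives

$$M^nh_0\le M^{rl}h_1\le(r/n)^rh_{r+1}. \tag{8}$$

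Take $h_0=\bar u$ and $v_n=T_u^n0$. By (3) and (8), $|v_{n+1}-v_n|\le4n^{-2}h_3$. Hence there are $v^*\in\mathcal V$ and $\varepsilon_n\to0$ with $|v^*-v_n|\le\varepsilon_nh_3$. Then $|T_uv^*-v_{n+1}|\le\varepsilon_nh_3$, so $v^*$ is a solution.

For any $v\in\mathcal V$, we have $|T_u^nv-v^*|\le M^n|v-v^*|$. So (8), with $h_0=|v-v^*|$, yields uniqueness and the stated rate.

Finally, $W_u$ is finite by **L3**, and $M^n|v^*|\to0$ by (8). Iterating the equation along a policy shows that its expected return is at most $v^*$, with equality for a Borel selector of the maximizers. Thus $v^*=V_u$, and that selector is optimal. $\square$

If $\mathcal V$ has a monotone norm and $M(\mathcal V)\subset\mathcal V$, write

$$\|M^n\|=\sup\{\|M^nh\|:\ h\ge0,\ \|h\|\le1\}.$$

**Corollary 3:** *Let the growth class $\mathcal V$ be a Banach space under a monotone norm. The following statements are equivalent.*

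*(a) Every $u\in\mathcal U(\mathcal V)$ has exactly one solution in $\mathcal V$.*

*(b) $M$ maps $\mathcal V$ into itself, and $\|M^n\|<1$ for some $n$.*

*(c) In some equivalent monotone norm, the operators $T_u$, $u\in\mathcal U(\mathcal V)$, are contractions of $\mathcal V$ with a common modulus.*

**Proof:** Assume (a). By Proposition 3 and (8), $M$ maps $\mathcal V$ into itself, and $\|M^nh\|=O(1/n)$ for each $h\ge0$. If (b) failed, there would be $g_i\ge0$ with $\|g_i\|\le1$ and $\|M^{4^i}g_i\|\ge1/2$. For $h=\sum_i2^{-i}g_i$ we would get $\|M^{4^i}h\|\ge2^{-i-1}$, a contradiction.

Assume (b). Then $\|M\|<\infty$. Otherwise we could choose $g_i\ge0$ with $\|g_i\|\le1$ and $\|Mg_i\|\ge4^i$, and $h=\sum_i2^{-i}g_i$ would satisfy $\|Mh\|\ge2^i$ for all $i$. Choose $\theta\in(0,1)$ with $\|M^n\|\le\theta^n$, and use the standard renorming

$$\|v\|'=\sum_{i=0}^{n-1}\theta^{-i}\big\|M^i|v|\big\|.$$

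This is an equivalent monotone norm, and $\|M|v|\|'\le\theta\|v\|'$. So (3) gives (c). Banach's theorem shows that (c) implies (a). $\square$

**Remark 2:** Condition **D2** of Matkowski and Nowak requires that $\bar u\in C_m(X)$, that $q(K_{j+1}|x,a)=1$ on $\Delta_j$, and that $\gamma=c\beta\sup_jm_{j+1}/m_j<1$. It gives $\|M\|\le\gamma$ on $C_m(X)$. Corollary 3 replaces it with a condition that is also necessary.

The sufficiency part of Proposition 3 does not need a topology on $X$. Its proof applies under the measurable assumptions **C2** of Matkowski and Nowak to any solid linear space $\mathcal V$ of measurable functions, provided that $a\mapsto Qv(x,a)$ is finite and continuous for $v\in\mathcal V$. One uses the measurable maximum theorem (their Lemma 1) in place of Berge's theorem.

The function $w=\sum_{n\ge0}M^nh$ verifies **L3** under **D1**, for the functions bounded on every $K_j$. It does so under **D2** as well, for the functions of finite norm. Thus both the continuous and the measurable versions of their Propositions 3 and 4 are recovered.

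## 6. Applications to one-sector stochastic growth

Let $X=[0,\infty)$ be the set of capital stocks, let $A(x)=[0,x]$ be the set of feasible consumption levels, and put $K_j=[0,j]$.

**Example 3:** (*Multiplicative shocks*) Let $x_{t+1}=f(x_t-a_t)\xi_t$, where $f\ge0$ is continuous, nondecreasing and not identically zero. The shocks $\xi_t\ge0$ are i.i.d., with essential supremum $z\in(0,\infty]$. Then some growth class gives existence and uniqueness for all continuous returns $u(x,a)$ if and only if

$$z<\infty\quad\text{and}\quad zf(y)\le y\ \text{ for arbitrarily large }y.$$

Indeed, each such $y$ makes $[0,y]$ invariant. Conversely, if $y$ is the largest point of a compact invariant set, then the action $a=0$ shows that $f(y)\xi_t\le y$ almost surely. The claim follows from Corollary 2.

**Example 4:** (*Random rate of return and random income*) Let

$$x_{t+1}=\eta_t(x_t-a_t)+\xi_t,\qquad u(x,a)=U(a).$$

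The pairs $(\eta_t,\xi_t)$ are i.i.d., with $\eta_t>0$ and $\xi_t\ge0$. The utility $U\ge0$ is continuous and nondecreasing, but need not be concave. Assume that, for some $\sigma\in(0,1)$,

$$\beta E\eta^\sigma=1,\qquad E\eta^\sigma\log^+\eta<\infty,\qquad E\xi^\sigma<\infty. \tag{9}$$

The role of the critical exponent $\sigma$ is classical; see Brock and Gale (1969) and Levhari and Srinivasan (1969). The following test also decides the borderline cases.

**Proposition 4:** *Consider Example 4 under (9). If*

$$\int_1^\infty\Big(\frac{U(a)}{a^\sigma}\Big)^{1/(1-\sigma)}\frac{da}a<\infty, \tag{10}$$

*then (1) has exactly one continuous solution with $v(x)=o(x^\sigma)$ as $x\to\infty$. This solution is $V_u$, and the conclusions of Lemma 2(b) hold. If (10) fails, then (1) has no solution in $\mathcal D$.*

**Proof:** Put $p=1/(1-\sigma)$ and $\ell_k=2^{-k\sigma}U(2^k)$. By monotonicity of $U$, (10) is equivalent to $\sum_k\ell_k^p<\infty$. Define

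$$\kappa=\frac{\beta E\xi^\sigma}{1-\beta},\qquad w(x)=x^\sigma+\kappa.$$

Dominated convergence gives $w\in\mathcal D$. Subadditivity of $x^\sigma$ gives $Mw\le w$. With $R_t=\eta_1\cdots\eta_{t-1}$, the law of motion becomes

$$\frac{x_{t+1}}{R_{t+1}}=\frac{x_t-a_t}{R_t}+\frac{\xi_t}{R_{t+1}}. \tag{11}$$

Let $\tilde P$ be the measure under which the shocks are i.i.d. with density $\beta\eta^\sigma$ relative to their original law. On the information available at time $t$, it has density $\beta^{t-1}R_t^\sigma$. Hence, for a stopping time $\tau$ and an event $F\subset\{\tau<\infty\}$ known at time $\tau$,

$$E[\beta^{\tau-1};F]=\tilde E[R_\tau^{-\sigma};F]. \tag{12}$$

Suppose first that (10) holds, and put $\lambda_n=(\sum_{k>n}\ell_k^p)^{1/p}$. Fix a policy and an initial state $x$. Let $\tau_k$ be the first time at which $2^{k-1}\le a_t<2^k$. Put $s_k=a_{\tau_k}/R_{\tau_k}$, with $s_k=0$ if $\tau_k=\infty$.

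The finite times $\tau_k$ are distinct, so (11) gives $\sum_ks_k\le x+\sum_t\xi_t/R_{t+1}$. Since $\tilde E(\xi_t/R_{t+1})^\sigma=\beta^tE\xi^\sigma$, we have $\tilde E(\sum_ks_k)^\sigma\le w(x)$. By (12) and Hölder's inequality,

$$
\begin{aligned}
E\sum_t\beta^{t-1}U(a_t)1_{\{a_t\ge2^n\}}
&\le\frac1{1-\beta}\sum_{k>n}U(2^k)\,E[\beta^{\tau_k-1};\tau_k<\infty]\\
&\le\frac{2^\sigma}{1-\beta}\,\tilde E\sum_{k>n}\ell_ks_k^\sigma\le\frac{2^\sigma\lambda_n}{1-\beta}\,w(x).
\end{aligned}
$$

Thus $(1-\beta)W_u\le U(2^n)+2^\sigma\lambda_nw$ for every $n$, and so $W_u(x)=o(x^\sigma)$.

Since $Mw\le w$, we also have $\beta^{t-1}P(x_t>j)\le j^{-\sigma}w(x)$. It follows that

$$W_{(1-\chi_j)u}(x)\le U(2^n)\sum_t\min\{\beta^{t-1},j^{-\sigma}w(x)\}+\frac{2^\sigma\lambda_n}{1-\beta}w(x).$$

Letting $j\to\infty$ and then $n\to\infty$ shows that $u$ is tight.

Let $d=Md$ be continuous and $o(x^\sigma)$. For each $\varepsilon>0$ there is a constant $c$ with $|d|\le c+\varepsilon w$. Then $|d|\le M^n|d|\le\beta^nc+\varepsilon w$ for all $n$, so $d=0$. The first assertion now follows from Lemma 2.

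Suppose next that $\sum_k\ell_k^p=\infty$. By the converse of Hölder's inequality, there are numbers $s_k\ge0$ with $\sum_ks_k<\infty$ and $\sum_k\ell_ks_k^\sigma=\infty$. Replace $s_k$ by $\sum_is_i2^{-|k-i|/2}$ and normalize. We may then assume that

$$s_k>0,\qquad \sum_ks_k\le1,\qquad s_{k+1}\le\sqrt2\,s_k.$$

The levels $y_k=2^k/s_k>1$ satisfy $y_{k+1}\ge\sqrt2\,y_k$. Let $\tau_k$ now be the first time at which $R_t>y_k$.

Under $\tilde P$, the random walk $\log R_t$ has integrable steps, by (9). Its drift is positive by Jensen's inequality, because $\tilde E\eta^{-\sigma}=\beta<1$. Hence every $\tau_k$ is $\tilde P$-almost surely finite, and the ascending ladder height $H$ has a finite mean. The renewal measure of $H$ gives unit intervals a mass bounded by some constant $c$. For these facts see Feller (1971, Chapters XI and XII).

So the overshoot of the walk over any positive level exceeds $b$ with probability at most $c\sum_{i\ge0}\tilde P(H>b+i)$. We can therefore choose $L>1$ such that $\tilde P(R_{\tau_k}\le Ly_k)\ge1/2$ for all $k$.

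Choose $m$ with $2^{m/2}\ge L$, and a residue class $I$ modulo $m$ with $\sum_{k\in I}\ell_ks_k^\sigma=\infty$. Starting from $x=1$, consume $2^k$ at time $\tau_k$ whenever $k\in I$ and $R_{\tau_k}\le Ly_k$. Consume nothing at other times. The intervals $(y_k,Ly_k]$, $k\in I$, are disjoint, so this plan is well defined. It is feasible by (11), because $\sum_ta_t/R_t\le\sum_ks_k\le1$. By (12), its expected utility is at least

$$\tfrac12L^{-\sigma}\sum_{k\in I}\ell_ks_k^\sigma=\infty.$$

If $v\in\mathcal D$ were a solution, the action $a=x$ would give $v(x)\ge\beta Ev(\xi)$. So $v$ would be bounded from below. Iterating $v\ge u+\beta Qv$ along the plan would then give $v(1)=\infty$, a contradiction. $\square$

**Remark 3:** Let $\eta\equiv1+\rho$ with $\beta(1+\rho)>1$. This is the model with additive shocks of Matkowski and Nowak (2011), whose result covers bounded shocks and power utilities with exponent below $\sigma$.

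Suppose that $U(a)=a^\sigma(\log a)^{-r}$ for large $a$. By Proposition 4, the equation is solvable exactly when $r>1-\sigma$. On the other hand,

$$M^n\bar u(1)\ge\beta^nU\big((1+\rho)^n\big),$$

and the right-hand side is of order $n^{-r}$. By (8), no growth class containing $\bar u$ satisfies **L3**. In particular, no weighted supremum norm in which $\bar u$ is finite makes $M$ a contraction on such a class.

For $1-\sigma<r\le1$, the series $\sum_nM^n\bar u(1)$ diverges. So the summability assumption (B6) of Rincón-Zapatero (2019) also fails, already for $\xi\equiv0$. These returns nevertheless belong to the space $\mathcal U^*$ of Corollary 1.
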